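# Solving Random Bilinear Equations at the Dimension Count under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the recovery of $h\in\mathbb R^L$ and $x\in\mathbb R^P$ from noiseless products $y_m=\langle a_m,h\rangle\langle b_m,x\rangle$. The pairs $(a_m,b_m)$ are i.i.d., but the two members of a pair may depend on each other in any way. Each member is assumed isotropic, sub-Gaussian, of nearly constant length and mildly nondegenerate. For Gaussian signals and proportionally growing $L$ and $P$, we prove that $(1+\varepsilon)(L+P)$ equations suffice for a polynomial-time algorithm that does not know the joint law. With high probability it solves the system to any prescribed accuracy. It also outputs at most $\log(L+P)$ candidates, one of which matches $hx^T$ to that accuracy, and it selects such a candidate whenever the law satisfies an identifiability condition. The leading constant one is optimal. For worst-case signals the picture changes: we exhibit dependent data on which low-degree polynomials need nearly $LP$ equations even to detect that a solution exists.**

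***Index Terms*—Bilinear equations, dependent data, spectral initialization, message passing, universality.**

## I. Introduction

Consider $M$ real equations
$$y_m=\langle a_m,h\rangle\langle b_m,x\rangle,\qquad m=1,\dots,M\tag{1}$$
in the unknowns $h\in\mathbb R^L$ and $x\in\mathbb R^P$, and put $n=L+P$. The pairs $(a_m,b_m)$ are observed i.i.d. samples from a law $\mu$. Only the product $hx^T$ can be recovered. Such systems arise in blind deconvolution and self-calibration.

Marques, Mateos and Eldar [1] posed this problem for isotropic, arbitrarily correlated $a_m$ and $b_m$, with $M\ge n$. They proposed the solver SIGIBE, derived its initialization for jointly Gaussian pairs with known cross-covariance, and left recovery guarantees open. Their count is essentially necessary. If $M\le n-2$, the constant rank theorem shows that, for almost every signal, a continuum of products fits the data. We ask whether that count can be approached efficiently when nothing is assumed about how $a_m$ and $b_m$ are coupled.

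**Relation to prior work.** Guarantees for blind deconvolution [2], [3] take one family of vectors deterministic and the other Gaussian, and lose logarithmic factors. For independent Gaussian $a_m,b_m$, both nuclear-norm minimization [4] and subgradient methods [5] succeed with $M\ge Cn$, for an unspecified constant $C$. For independent sub-Gaussian vectors, the least-squares landscape is benign when $M\ge Cn\log n$ [6]. Lifting handles $a_m=b_m$ with independent entries, again with an unspecified constant [7]. For Gaussian multi-index models, sharp thresholds are known for *weak* recovery [8], [9]. We know of no published exact-recovery guarantee for (1) with leading constant one, nor of one with $M=O(n)$ under arbitrary dependence.

Several tools are borrowed. Our iterations are a form of approximate message passing [10], [11], and we quote their Gaussian state evolution from [12]. Proving universality through graph sums and polynomial approximation follows [13], [14]; see also [16]. Random signs play a related role in [14], [15]. Preprocessing $y_m$ in a spectral method follows [17], and analyzing it through a linear iteration started at the signal follows [18]. The final refinement is the method of [5]. The lower bound uses moment matching [19] in the low-degree framework [20].

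**Contributions.** Theorem 1 attains $M=(1+\varepsilon)n$ for Gaussian signals and every coupling of two regular marginals. Its proof rests on three results.

- After random sign flips, first-order computations behave as if $a_m,b_m$ were independent Gaussians (Section III). This holds even when the forms $a_m^TXb_m$ do not concentrate.
- A spectral method finds a starting point although dependence may create spurious eigenvectors (Section IV).
- A sharp inequality for the product of two Gaussians shows that message passing cannot stall above the dimension count (Section V).

Theorem 2 gives low-degree evidence that the guarantee cannot extend to all signals (Section VI).

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_{\psi_2}$ the sub-Gaussian norm. Scalar functions act entrywise on vectors. $\mathbb E_\mu$ averages over one pair $(a,b)$ with the signals fixed. "W.h.p." means with probability tending to one. The constants $c,C>0$ do not depend on $n$. Standard concentration and net arguments are as in [21].

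## II. Problem Formulation and Algorithm

### A. Data model and recovery guarantee

A sequence of random vectors $a\in\mathbb R^L$ is *$K$-regular* if:

- **(R1)** $\mathbb E[aa^T]=I$, and $\|\langle a,u\rangle\|_{\psi_2}\le K$ for all unit $u$.
- **(R2)** $\big\|\,\|a\|-\sqrt L\,\big\|_{\psi_2}\le K$.
- **(R3)** Either (i) $\mathbb E\langle a,a'\rangle^4=(3+o(1))L^2$ for an independent copy $a'$, or (ii) the projection of $a$ on every plane has density at most $K$.

Vectors with independent standardized, uniformly sub-Gaussian entries are regular through (i). Isotropic, uniformly strongly log-concave vectors are regular through (ii).

We call $\mu$ *identifying* if, for some fixed $c>0$,
$$\mathbb E_\mu(a^TXb)^2\ge c\|X\|_F^2\quad\text{whenever }\operatorname{rank}X\le2.\tag{2}$$

**Theorem 1** *Fix $\varepsilon>0$, $K$ and $\lambda\in(0,1)$. Let $n\to\infty$ with $L/n\to\lambda$ and $M=\lceil(1+\varepsilon)n\rceil$. Let $\mu$ be any law whose two marginals are $K$-regular. Let $h\sim\mathcal N(0,I/L)$ and $x\sim\mathcal N(0,I/P)$ be independent of each other and of the pairs. Algorithm 1 can be tuned using only $\varepsilon,K,\lambda$ so that, for any input accuracy $\delta=\delta_n\in(0,1)$, the following hold w.h.p.*

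*(a) Its list has at most $\log n$ pairs $(u,v)$, and one of them satisfies $\|uv^T-hx^T\|_F\le\delta$.*

*(b) The selected pair satisfies every equation in (1) to within $\delta$.*

*(c) If $\mu$ is identifying, the selected pair satisfies $\|uv^T-hx^T\|_F\le\delta$.*

*The algorithm uses $O(n^3+n^2\log n\log(1/\delta))$ real arithmetic operations.*

By symmetry we take $\lambda\le1/2$.

### B. Iterations

First replace $(a_m,b_m,y_m)$ by $(e_ma_m,\,e'_mb_m,\,e_me'_my_m)$, with independent uniform signs $e_m,e'_m$. This preserves (1), (2) and regularity. From now on, $\mu$ is invariant under $a\mapsto-a$ and under $b\mapsto-b$.

Split the equations into batches of sizes $M_1=\lceil(1+\varepsilon/2)n\rceil$, $M_2=\lfloor\varepsilon n/4\rfloor$ and the remainder. Let $A,B,y$ collect the data of batch 1. W.h.p. the data matrices of all batches have norm at most $C\sqrt n$. Set
$$\beta_1=\lim L/M_1<\tfrac12,\qquad\beta_2=\lim P/M_1,\qquad\beta=\beta_1+\beta_2<1.$$

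Message passing maintains estimates $\hat h,\hat x$ and vectors $\xi_1,\xi_2\in\mathbb R^{M_1}$. An update of side 1 is
$$g=\phi(\xi_1,\xi_2,y),\qquad\hat h^+=A^Tg/M_1-\bar\phi\,\hat h,\qquad\xi_1^+=A\hat h^+-\beta_1g,\tag{3}$$
for a function $\phi$ and a constant $\bar\phi$. Side 2 uses $B,\beta_2,\hat x,\xi_2$ instead. Section V-A constructs a finite *schedule* of such updates that does not depend on $n$.

The output $\theta=(\hat h,\hat x)$ is then refined on batches 1 and 2. Let $r_m(u,v)=\langle a_m,u\rangle\langle b_m,v\rangle-y_m$ and $f=n^{-1}\sum|r_m|$. Iterate
$$\theta^+=\theta-f(\theta)\,d/\|d\|^2,\tag{4}$$
where $d$ is the projection of $n^{-1}\sum\operatorname{sign}(r_m)\nabla r_m$ on $\hat h^\perp\times\mathbb R^P$. Stop if $d=0$.

### C. Initialization

Let $Z_1,Z_2$ be independent standard normals. Fix a smooth even function $T$, constant outside a compact set, such that $T=T(Z_1Z_2)$ satisfies
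$$\mathbb ET=0,\qquad\mathbb E[TZ_1^2]=1,\qquad\sigma^2:=\beta_1\mathbb ET^2<1.\tag{5}$$
To see that one exists, note that $\frac\pi2|y|-1$ meets the two equalities and has second moment $\pi^2/4-1<2$. Approximate it in $L^2$, recenter and rescale.

For $u\in\mathbb R^L$ put $\xi^0=Au$ and
$$g^t=T(y)\xi^t,\qquad u^{t+1}=A^Tg^t/M_1,\qquad\xi^{t+1}=Au^{t+1}-\beta_1g^t.\tag{6}$$
This recursion is linear in $u$. It defines computable matrices by $R_tu=u^t$ and $S_tu=\xi^t/\sqrt{M_1}$. For fixed integers $t,t'$, form
$$F=I-(I+R_{t'}R_{t'}^T)^{-1},\qquad\hat Y=\frac1{M_2}\sum_{\text{batch 2}}T(y_m)a_ma_m^T,\qquad W=S_t\hat YF.\tag{7}$$

**Algorithm 1: Solver for dependent data**

INPUTS: $\{a_m,b_m,y_m\}_{m=1}^M$ and $\delta$. OUTPUTS: a list of pairs and a selected pair.

**Step 1:** *Finding starting points.* Flip signs, split the data and compute $W$. Let $E$ be the span of its top $k=\lceil\sqrt{\log\log n}\,\rceil$ left singular vectors. Take a grid that is an $\eta$-net of the ball of radius $1+\gamma_*$ in $E$. The constants $\eta$ and $\gamma_*$ are fixed below.

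**Step 2:** *Message passing.* For each grid point $s$, run the schedule from $\xi_1=\sqrt{M_1}\,s$, with the other variables zero.

**Step 3:** *Refining and selecting.* Run $O(\log(n/\delta))$ steps of (4) from each output, and list the results. Select the one with the least sum of squared residuals over all $M$ equations.

### D. Computational complexity

Step 1 uses a bounded number of matrix products, one inversion and one singular-value decomposition, each counted as $O(n^3)$. The grid has $(C/\eta)^k\le\log n$ points for large $n$. Each iteration of (3) or (4) costs $O(n^2)$. This gives the count in Theorem 1.

## III. Removing the Dependence

The *Gaussian model* is the case in which $a,b$ are independent standard Gaussian vectors. We enlarge $K$ so that it is $K$-regular.

A *program* starts from $h,x$ and independent copies $h',x'$, and performs a fixed finite sequence of operations. These are linear combinations with constant coefficients, entrywise functions of vectors in $\mathbb R^{M_j}$, and products with $A$, $A^T/M_1$, $B$, $B^T/M_1$ or their batch 2 analogues. In this section, inner products on $\mathbb R^{M_j}$ are divided by $M_j$.

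### A. The Gaussian model

We use the following case of [12, Thm. 2.10 and App. F].

**Fact 1** *In the Gaussian model, consider a program whose functions are smooth and, together with their derivatives, polynomially bounded. Attach a random variable to each vector as follows. Initial vectors receive independent standard normals. Linear and entrywise operations act directly on the variables. Products obey*
$$Au\mapsto\zeta_u+\beta_1\sum_g\mathbb E\Big[\frac{\partial\mathsf u}{\partial\zeta_g}\Big]\mathsf g,\qquad A^Tg/M_1\mapsto\zeta_g+\sum_u\mathbb E\Big[\frac{\partial\mathsf g}{\partial\zeta_u}\Big]\mathsf u,$$
*and likewise for the other matrices. Here $\mathsf u,\mathsf g$ are attached to $u,g$, and the sums run over vectors previously multiplied by $A^T$ and $A$, respectively. The $\zeta$'s are centered and jointly Gaussian, with $\mathbb E\zeta_u\zeta_{u'}=\mathbb E\mathsf u\mathsf u'$ and $\mathbb E\zeta_g\zeta_{g'}=\beta_1\mathbb E\mathsf g\mathsf g'$. Families belonging to different matrices or transposes are independent of each other and of the initial variables.*

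*Then entrywise averages of polynomially bounded functions of the vectors converge in probability to the corresponding expectations. Vectors in $\mathbb R^L$ and $\mathbb R^P$ are first scaled by $\sqrt L$ and $\sqrt P$.*

The vectors $Ah$ and $Bx$ receive independent standard normals $Z_1$ and $Z_2$.

### B. Transfer to an arbitrary coupling

Take a finite multigraph with vertex set $\mathcal V$ and edges colored $a$ or $b$. Place independent samples of $\mu$ at the vertices. Give an $a$-edge between $i\ne j$ the weight $H_e=\langle a_i,a_j\rangle/L$, and an $a$-loop the weight $\|a_i\|^2/L-1$. Weight the $b$-edges similarly. By (R1) and (R2), every weight is $O(n^{-1/2})$ in each $L^p$, $p<\infty$.

**Lemma 1** *For a connected multigraph, $n^{|\mathcal V|-1}\mathbb E\prod_eH_e$ has a finite limit that does not depend on $\mu$.*

*Proof:* We use induction on $|\mathcal V|$. For one vertex, the limit is one without loops and zero otherwise. Let $|\mathcal V|\ge2$, and let each loop count twice in the degree.

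If a vertex has odd degree in either color, the expectation vanishes by sign symmetry. Assume this does not happen.

Suppose a vertex $i$ has degree two. Its edges are not loops, by connectedness, and they have the same color, say $a$. By isotropy, averaging over $a_i$ turns their product into $L^{-1}\langle a_j,a_{j'}\rangle/L$, where $j,j'$ are the neighbors of $i$. This is $L^{-1}$ times an edge weight if $j\ne j'$, and $L^{-1}$ times one plus a loop weight otherwise. The resulting graphs are connected and have one vertex fewer. Since $n/L$ converges, induction applies.

Otherwise all degrees are at least four, so there are at least $2|\mathcal V|$ edges. Hölder's inequality bounds the quantity by $O(n^{|\mathcal V|-1}n^{-|\mathcal V|})\to0$. ■

**Lemma 2** *Consider a program whose entrywise functions are continuous with at most linear growth. It may also apply $\psi(Q)$, where $\psi$ is continuous and $Q$ is a symmetric matrix, of bounded norm w.h.p., whose action is given by such a program. Then inner products of its vectors converge in probability to the same constants as in the Gaussian model.*

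*Proof:* First let all functions be polynomials. Expand the entrywise average of a vector in $\mathbb R^{M_j}$. It is a linear combination, with convergent coefficients, of sums over labelings of trees by row indices, normalized by $n^{-1}$. Edges carry $\langle a_i,a_j\rangle/L$ or $\langle b_i,b_j\rangle/P$. Vertices carry monomials in $\langle a_i,h\rangle$, $\langle b_i,x\rangle$ and their primed versions.

The $p$-th power of the average involves $p$ trees and the factor $n^{-p}$. Integrating the signals by Wick's formula only adds edges of the same kinds. Now split the sum according to which labels coincide, and write each loop as one plus its weight. Every resulting graph has at most $p$ components, and the components are independent. By Lemma 1, all moments of the average converge to limits that do not depend on $\mu$. In the Gaussian model the average converges to a constant, so it converges to that constant under $\mu$ as well.

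Subtracting the correction sum of Fact 1 from $Au$ gives a polynomial program vector whose attached variable is $\zeta_u$. Hence any tuple of polynomial program vectors in $\mathbb R^{M_j}$ is an entrywise polynomial of a tuple $\zeta$ of such vectors whose empirical moments converge to those of a Gaussian law. Averages of continuous, polynomially bounded functions of $\zeta$ therefore converge too.

Call a vector *tame* if, for every $\eta>0$, a single polynomial program approximates it within $\eta$ w.h.p. in both models. By a Cauchy argument, the empirical law of a tame tuple in $\mathbb R^{M_j}$ converges in quadratic Wasserstein distance, with the same limit in both models.

Linear combinations and matrix products preserve tameness. Let $v$ be a tame tuple and $\phi$ a continuous function of linear growth. For all $R\ge1$ and $\eta>0$,
$$|\phi(s)-\phi(s')|^2\le\eta+C_{R,\eta}\|s-s'\|^2+C_\phi\|s\|^2\mathbf 1_{\|s\|>R}.$$
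So $\phi(v)$ is close to $\phi(\tilde v)$ for a good enough polynomial approximant $\tilde v$. Write $\phi(\tilde v)=\Phi(\zeta)$, and approximate $\Phi$ by a polynomial in the Gaussian $L^2$ norm. This shows that $\phi(v)$ is tame. The Weierstrass theorem handles $\psi(Q)$.

Finally, a polynomial program vector in $\mathbb R^L$ is a combination of $h$, $h'$ and vectors such as $A^Tg/M_1$. Its inner products reduce to those of $h,h'$ and to averages over rows. The same holds in $\mathbb R^P$. ■

### C. Population matrices

Lemma 2 cannot see a few exceptional eigenvalues, and these do depend on $\mu$. The next lemma controls them. Write $z_1=\langle a,h\rangle$, $z_2=\langle b,x\rangle$ and $\bar Y=\mathbb E_\mu[T(z_1z_2)aa^T]$.

**Lemma 3** *The following hold with respect to the randomness of $(h,x)$.*

*(P1) The $\mu$-law of $z=(z_1,z_2)$ converges weakly to $\mathcal N(0,I_2)$, in probability.*

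*(P2) There is a matrix $\Delta$ with $\mathbb E\|\Delta\|_F^2\le C$ and $\|\bar Y-\Delta\|\to0$ in probability.*

*(P3) Fix $\tau\in(0,1)$ and an even continuous $\chi$ with $\mathbf 1_{[-\tau,\tau]}\le\chi\le\mathbf 1_{[-2\tau,2\tau]}$. W.h.p., $\mathbb E_\mu[\chi(z_1)\langle a,u\rangle^2]\ge c\tau\|u\|^2$ for all $u\perp h$, where $c$ does not depend on $\tau$.*

*Proof:* Define $\hat z$ like $z$, after rescaling $a,b$ to lengths $\sqrt L,\sqrt P$. Zero vectors are given a fixed direction. For each $(a,b)$, the pair $\hat z$ is exactly standard Gaussian. If $\varphi$ is continuous and polynomially bounded, (R2) gives $\mathbb E_\mu|\varphi(z)-\varphi(\hat z)|^2\to0$ in probability. By Cauchy–Schwarz and (R1), replacing $z$ by $\hat z$ changes $\mathbb E_\mu[\varphi\,aa^T]$ by $o(1)$ in operator norm.

For two independent samples, let $\rho_1,\rho_2$ be the cosines between $a,a'$ and between $b,b'$. Both are $O(n^{-1/2})$ in every $L^p$. If $\varphi$ has orthonormal Hermite coefficients $\varphi_{ij}$, then
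$$\mathbb E_{h,x}[\varphi(\hat z)\varphi(\hat z')]=\sum_{i,j}\varphi_{ij}^2\rho_1^i\rho_2^j.$$
If the expansion starts at total degree $\ell$, it follows that
$$\mathbb E\big(\mathbb E_\mu\varphi(\hat z)\big)^2=O(n^{-\ell/2}),\qquad\mathbb E\big\|\mathbb E_\mu[\varphi(\hat z)aa^T]\big\|_F^2=O(n^{1-\ell/2}).\tag{8}$$
Taking $\ell=1$ proves (P1). The function $T(z_1z_2)$ is centered and even, so $\ell=2$ proves (P2).

For (P3), let $u\perp h$ be a unit vector. Under (R3)(ii), w.h.p. $\mu(|z_1|\le\tau)\ge\tau/2$, while $\mu(|z_1|\le\tau,\,|\langle a,u\rangle|\le s)\le5K\tau s$. Take $s=1/(20K)$.

Under (R3)(i), let $\mathcal E$ be $\mathbb Ea^{\otimes4}$ minus its standard Gaussian counterpart. Then
$$\|\mathcal E\|_F^2=\mathbb E\langle a,a'\rangle^4-6\mathbb E\|a\|^4+3L(L+2)=o(L^2),$$
and $\mathbb E_\mu[z_1^2aa^T]=\|h\|^2I+2hh^T+\mathcal E(h,h,\cdot,\cdot)$. The last matrix has mean $\mathbb E[(\|a\|^2/L-1)aa^T]-2I/L$, which has norm $o(1)$. Its fluctuation has expected squared Frobenius norm $2\|\mathcal E\|_F^2/L^2=o(1)$.

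Write $\chi(s)=\mathbb E\chi(Z_1)+c_2(s^2-1)+\varphi(s)$, where $\varphi$ starts at degree four. By (8), $\mathbb E_\mu[\chi(z_1)\langle a,u\rangle^2]=\mathbb E\chi(Z_1)+o(1)$, uniformly in $u$. ■

## IV. Spectral Initialization for Dependent Data

Apply Fact 1 to (6) with $u=\alpha h+sh'$. By (5), the mean derivative of $\mathsf g^t$ in $\xi^t$ is zero. By Gaussian integration by parts, its mean derivative in $Z_1$ is $\alpha\mathbb E[(Z_1^2-1)T]=\alpha$. By induction, $u^t$ and $\xi^t$ behave as $\alpha h$ and $\alpha Z_1$ plus independent Gaussian noise of variance $\gamma^{(t)}$, where
$$\gamma^{(0)}=s^2,\qquad\gamma^{(t+1)}=\alpha^2\beta_1\mathbb E[T^2Z_1^2]+\sigma^2\gamma^{(t)}.\tag{9}$$
Let $\gamma_*=\beta_1\mathbb E[T^2Z_1^2]/(1-\sigma^2)$, and define the ideal starting point
$$s^*=S_t(h+\sqrt{\gamma_*}\,h').$$
Its noise variance is $\gamma_*$ for every $t$. The algorithm cannot compute $s^*$, but its grid comes close.

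**Lemma 4** *For every $\eta>0$ there are $t,t'$ such that, w.h.p., some grid point lies within $C\eta$ of $s^*$. Here $C$ does not depend on $\eta,t,t'$.*

*Proof:* W.h.p. $\|R_t\|,\|S_t\|\le C^{t+1}$. Both matrices are independent of $h'$. So (9) with $\alpha=0$, Lemma 2 and concentration in $h'$ give
$$\|R_t\|_F^2/L\to\sigma^{2t},\qquad\|S_t\|_F^2/L\to\sigma^{2t}.$$
Also $0\preceq F\preceq I$ and $\|F\|_F^2\le\|R_{t'}\|_F^2$.

With $R=R_{t'}$ we have $F=R(I+R^TR)^{-1}R^T$. Cauchy–Schwarz and (9) with $\alpha=1$, $s=0$ yield
$$c_F:=\lim\langle h,Fh\rangle\ge\lim\frac{\langle h,Rh\rangle^2}{\|h\|^2+\|Rh\|^2}\ge\frac1{2+\gamma_*}.$$

Condition on the signals and batch 1. Let $S',F'$ be fixed matrices of rank at most $r\in[\log n,n]$. Bernstein's inequality on nets of the two relevant subspaces gives, with probability at least $1-2e^{-r}$,
$$\|S'(\hat Y-\bar Y)F'\|\le C\|S'\|\|F'\|\sqrt{r/n}.\tag{10}$$

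Split $F$ spectrally into a part of norm at most $\sigma^{t'/2}$ and a part of rank at most $\sigma^{t'}n$. Split $S_t$ into a part of norm at most $\sigma^t$ and $O(t)$ parts whose nonzero singular values agree within a factor of two. Each of the latter has $\|S'\|\sqrt{\operatorname{rank}S'}\le2\|S_t\|_F$. Applying (10) to each pair of parts gives, w.h.p.,
$$\|W-S_t\bar YF\|\le Ct\big(\sigma^t+C^t\sigma^{t'/2}\big)\le\eta.\tag{11}$$
For the last inequality, choose first $t$ and then $t'$ large. We also require $\sigma^t\le\eta$.

The bound (11) holds in the Gaussian model as well. There, (5) gives $\|\bar Y-hh^T\|\to0$, so
$$\lim\|Wh-c_FS_th\|\le\eta.$$
This is a statement about a program. By Lemma 2, it also holds under $\mu$.

Under $\mu$, (11) and (P2) bound the $(k+1)$-th singular value of $W$ by $\eta+\|S_t\|\|\Delta\|_F/\sqrt k+o(1)$. This is at most $2\eta$ w.h.p., because $k\to\infty$. Thus $Wh$ lies within $3\eta$ of $E$, and $S_th$ lies within $5\eta/c_F$ of $E$. Finally, $\|s^*-S_th\|\to\sqrt{\gamma_*}\,\sigma^t$ and $\|s^*\|\to\sqrt{1+\gamma_*}<1+\gamma_*$. ■

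## V. Convergence of the Iterations

### A. Message passing does not stall

We first work with the variables of Fact 1. Say that the state has *level* $(\gamma_1,\gamma_2)$ if $\hat h,\hat x$ equal $h,x$ plus independent Gaussian noise of variances $\gamma_1,\gamma_2$, and $\xi_1=\zeta_{\hat h}$, $\xi_2=\zeta_{\hat x}$. Then $\xi_i=Z_i+\sqrt{\gamma_i}N_i$, with $Z_1,Z_2,N_1,N_2$ independent standard normals.

In (3), normalize $\phi$ by $\mathbb E[\partial_{Z_1}\phi(\xi_1,\xi_2,Z_1Z_2)]=1$, with $\xi$ held fixed. Set $\bar\phi=\mathbb E\partial_{\xi_1}\phi$. Fact 1 attaches $\mathsf h+\zeta_g$ to $\hat h^+$, and $\zeta_{\hat h^+}$ to $\xi_1^+$. The new level is therefore
$$\gamma_1^+=\beta_1\mathbb E\phi^2.\tag{12}$$

Conditioning on $\xi$, write $Z_i=\sqrt{\gamma_i/(1+\gamma_i)}\,(\omega_i+V_i)$. Here $\omega_i\sim\mathcal N(0,1/\gamma_i)$ is a multiple of $\xi_i$, and $V\sim\mathcal N(0,I_2)$ is independent of $\omega$. Define
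$$\Psi_i=(1+\gamma_i)\,\mathbb E\big[\mathbb E[V_i\mid\xi,Z_1Z_2]^2\big].$$
Integration by parts gives $\mathbb E\partial_{Z_i}\phi=\sqrt{(1+\gamma_i)/\gamma_i}\;\mathbb E[V_i\phi]$. Take $\phi$ proportional to a smooth, compactly supported $L^2$ approximation of $\mathbb E[V_i\mid\xi,Z_1Z_2]$. By (12),
$$\gamma_i^+/\gamma_i\ \text{ can be made arbitrarily close to }\ \beta_i/\Psi_i.\tag{13}$$

The next inequality is the source of the constant one in Theorem 1.

**Lemma 5** *For all $\gamma_1,\gamma_2>0$ we have $\Psi_1+\Psi_2\ge1$. Moreover, $\Psi_2\ge\mathbb E[\omega_1^2/(1+\|\omega\|^2)]$, and symmetrically for $\Psi_1$.*

*Proof:* Put $r=\|\omega\|^2$, $v=1+r$, $p=\omega_1\omega_2$ and $d=2r^2+16r+8$. The variable $U=\omega_2V_1+\omega_1V_2+V_1V_2$ is a function of $(\xi,Z_1Z_2)$. Given $\omega$, it is centered and
$$\mathbb EU^2=v,\quad\mathbb EU^3=6p,\quad\operatorname{Var}(U^2)=d,\quad\mathbb E[V_1U]=\omega_2,\quad\mathbb E[V_1U^2]=2\omega_1.$$
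The variable $U^2-v-6pU/v$ is orthogonal to $U$ and has second moment at most $d$. Bessel's inequality gives $\Psi_i\ge(1+\gamma_i)\mathbb Eq_i$, where
$$q_1=\frac{\omega_2^2}{v}+\frac{4\omega_1^2(1-3\omega_2^2/v)^2}{d}$$
and $q_2$ is defined symmetrically. This proves the second claim.

Let $\vartheta$ be the polar angle of $\omega$, and $s=\cos2\vartheta$. Then $p^2=r^2(1-s^2)/4$, and
$$q_1+q_2=\frac rv+\frac{4r-3r^2(4+r)(1-s^2)/v^2}{d},\qquad q_1-q_2=-rs\Big(\frac1v-\frac4d+\frac{36p^2}{v^2d}\Big).$$
Set $\bar\gamma=(\gamma_1+\gamma_2)/2$ and $\tilde\gamma=(\gamma_1-\gamma_2)/2$. The density of $(r,\vartheta)$ is proportional to $\exp(-r(\bar\gamma+\tilde\gamma s)/2)$.

Since $d>4v$, the difference $q_1-q_2$ is odd in $s$ and has the sign of $-s$. Hence $\tilde\gamma\,\mathbb E(q_1-q_2)\ge0$. Also $\mathbb E[s^2\mid r]\ge1/2$, because $\cosh(\tilde\gamma rs/2)$ increases with $s^2$. Therefore
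$$\Psi_1+\Psi_2\ge(1+\bar\gamma)\,\mathbb E[1-\Lambda(r)],\tag{14}$$
where $1-\Lambda$ is the uniform angular average of $q_1+q_2$. Explicitly,
$$\Lambda(r)=\frac{16+40r+32r^2-r^3}{4v^2(r^2+8r+4)}=\frac{3r}{4(1+r)^2}+\frac{4-r}{r^2+8r+4}.$$
Since $q_1+q_2\ge r/v$, we have $\Lambda\le1/v$.

Let $\Gamma(r)=\int_0^r\Lambda$. We claim that
$$\Gamma+2\Lambda\le2\quad\text{on }[0,\infty).\tag{15}$$
Equality holds at zero. The derivative of the left side is
$$\frac{-r^6+25r^5+186r^4-36r^3-248r^2-288r-128}{4v^3(r^2+8r+4)^2}.$$
By Descartes' rule, the numerator has at most two positive roots. It is negative at $0$, positive at $30$ and negative at $31$. So the left side is maximized at zero or in $(30,31)$.

On that interval, $2\Lambda\le2/31$. Also $\Gamma\le\Gamma(31)$ there, because $\Lambda>0$ on $[0,32]$. Integrating $\Lambda$, and using $\int_r^\infty(u^2+8u+4)^{-1}du\ge1/(r+4)$, gives
$$\Gamma(r)\le\frac34\Big(\ln v-\frac rv\Big)-\frac12\ln\frac{r^2+8r+4}{4}+\frac{4\ln(2+\sqrt3)}{\sqrt3}-\frac8{r+4}.$$
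At $r=31$ this is at most $1.873-2.857+3.042-0.228=1.83$. This proves (15).

The density of $r$ is $\varrho(r)\propto e^{-\bar\gamma r/2}\int\cosh(\tilde\gamma rs/2)\,d\vartheta$. Since $|\tilde\gamma|<\bar\gamma$, it satisfies $0\le-\varrho'\le\bar\gamma\varrho/2$. By (15),
$$\mathbb E\Lambda=\int_0^\infty\Gamma\,(-\varrho')\le\int_0^\infty2(1-\Lambda)(-\varrho')\le\bar\gamma\,\mathbb E[1-\Lambda].$$
This says that the right side of (14) is at least one. ■

**Lemma 6** *For every $\eta_1>0$ there is a finite schedule, not depending on $t$ or $\mu$, with the following property. When started from $s^*$, it gives $\|(\hat h,\hat x)-(h,x)\|\le\eta_1$ w.h.p. Moreover, w.h.p. its output is a Lipschitz function of the starting point $s$, with a constant not depending on $t$ or $n$.*

*Proof:* First update side 1 with $\phi=T(y)\xi_1$. This is one more step of (6), and it gives $\gamma_1=\gamma_*$. Next update side 2 with $\phi=\xi_1\tanh(y)/\mathbb E[Z_1Z_2\tanh(Z_1Z_2)]$. Integration by parts shows that this $\phi$ is normalized, so $\gamma_2$ is finite. Both updates have $\bar\phi=0$.

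Fix $\kappa\in(\beta,1)$. In each later round, update every side with $\Psi_i\ge\beta_i/\beta$, and leave any other side unchanged. By Lemma 5, at least one side is updated. By (13), each updated variance can be multiplied by at most $\kappa$.

Suppose side 2 were updated only finitely often. Then $\gamma_1\to0$ with $\gamma_2$ eventually fixed. Lemma 5 gives $\liminf\Psi_2\ge1>\beta_2/\beta$, a contradiction. The same argument applies to side 1. So both variances tend to zero, and we stop once $\gamma_1+\gamma_2<\eta_1^2$. Lemma 2 transfers the error bound to $\mu$.

Every $\phi$ used is Lipschitz in $\xi$, uniformly in $y$. Together with $\|A\|,\|B\|\le C\sqrt n$, this gives the last claim. ■

**Remark 1** Lemma 5 is a property of the product of two distinct linear forms. In real phase retrieval, even optimally tuned message passing needs about $1.13$ equations per unknown [22].

### B. From small error to exact recovery

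The sharpness estimate in [5] needs $M\ge Cn$. We need one just above the dimension count, and for dependent pairs.

**Lemma 7** *W.h.p., for all $u\perp h$ and all $v$,*
$$\frac1n\sum_{\text{batches 1, 2}}\big|z_{2m}\langle a_m,u\rangle+z_{1m}\langle b_m,v\rangle\big|\ge c\,\|(u,v)\|.$$

*Proof:* Let $w=(z_2a,z_1b)/(1+\|z\|)$, which is sub-Gaussian given the signals. It suffices to bound $n^{-1}\sum|\langle w_m,\theta\rangle|$ from below for unit $\theta=(u,v)$ with $u\perp h$.

*Step 1: A population bound.* Put $\Xi=z_2\langle a,u\rangle+z_1\langle b,v\rangle$ and $\nu^2=\mathbb E_\mu\Xi^2$. By (R1), an event of $\mu$-probability $p$ contributes at most $Cp\log(e/p)$ to $\mathbb E_\mu\langle a,u\rangle^2$ or to $\mathbb E_\mu\langle b,v\rangle^2$. For small fixed $\tau$, (P1) and (P3) give
$$\tau\Big(c\tau\|u\|^2-C\tau^{3/2}\log\frac1\tau\Big)\le\mathbb E_\mu\big[\chi(z_1)z_2^2\langle a,u\rangle^2\big]\le2\nu^2+C\tau^3\log\frac1\tau.$$
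On the left we discarded the event $z_2^2<\tau$. Thus $\|u\|^2\le C(\nu^2/\tau^2+\sqrt\tau\log(1/\tau))$.

Discarding the event that $|z_1|$ is small shows in the same way that $\mathbb E_\mu[z_1^2\langle b,v\rangle^2]\ge c\|v\|^2$. Hence $\|v\|\le C(\nu+\|u\|)$. Since $\|\theta\|=1$, a small enough $\tau$ forces $\nu\ge c$. Finally,
$$\nu^4\le\mathbb E_\mu|\langle w,\theta\rangle|\cdot\mathbb E_\mu\big[|\Xi|^3(1+\|z\|)\big],$$
so $\ell(\theta):=\mathbb E_\mu|\langle w,\theta\rangle|\ge c_0>0$.

*Step 2: Batch 1 misses few directions.* Let $Q=M_1^{-1}\sum_{\text{batch 1}}w_mw_m^T$. In the Gaussian model, condition on the signals and the $z_m$, and restrict to unit $\theta$ with $u\perp h$ and $v\perp x$. The variables $\langle w_m,\theta\rangle$ are then independent Gaussians. W.h.p. at least $(1+\varepsilon/4)n$ of them have variance at least $c$, for all such $\theta$. So
$$\mathbb P(\theta^TQ\theta\le s^2)\le(Cs)^{(1+\varepsilon/4)n}.$$
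Since $\|Q\|\le C$ w.h.p., a net of size $(C/s)^n$ suffices for a union bound, and $s$ can be a small constant. By interlacing, at most two eigenvalues of $Q$ lie below some constant $2\lambda_0>0$.

Take a continuous $\psi$ with values in $[0,1]$ that equals one on $[0,\lambda_0]$ and zero beyond $2\lambda_0$. Then $\|\psi(Q)(h',x')\|\to0$ in the Gaussian model, and hence under $\mu$ by Lemma 2. Because $(h',x')$ is independent of $Q$, it follows that $\operatorname{tr}\psi(Q)^2/n\to0$. So under $\mu$, only $o(n)$ eigenvalues of $Q$ lie below $\lambda_0$.

*Step 3: Batch 2 covers the rest.* For a set $J$ of at most $\alpha n$ rows of batch 1, let $Q_J$ be $Q$ with those terms deleted. Let $E_J$ be the span of its eigenvectors with eigenvalue below $\lambda_0$. By interlacing, $\dim E_J\le2\alpha n$ w.h.p. There are at most $\exp(C\alpha\log(1/\alpha)n)$ sets $J$.

Let $\hat\ell(\theta)=M_2^{-1}\sum_{\text{batch 2}}|\langle w_m,\theta\rangle|$. W.h.p. both $\ell$ and $\hat\ell$ are $C$-Lipschitz. Given the signals, batch 2 is independent of the $E_J$. For a small constant $\alpha$, Hoeffding's inequality and a union bound over nets give $|\hat\ell-\ell|\le c_0/4$ on the unit balls of all the $E_J$.

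Suppose $\sum_{\text{batch 1}}|\langle w_m,\theta\rangle|\le c_1n$. Let $J$ consist of the rows whose term exceeds $c_1/\alpha$. Then $|J|\le\alpha n$ and $\theta^TQ_J\theta\le(c_1/\alpha)^2$. So $\theta$ lies within $c_1/(\alpha\sqrt{\lambda_0})$ of $E_J$. For small $c_1$, this gives $\hat\ell(\theta)\ge c_0/2$. One of the two batches therefore supplies the bound. ■

*Proof of Theorem 1:* Suppose $\|(\hat h,\hat x)-(h,x)\|\le2\eta_1$. The iterates (4) stay in an affine space that contains $\theta_*=(sh,x/s)$, where $s=\|\hat h\|^2/\langle h,\hat h\rangle=1+O(\eta_1)$.

Write $\theta-\theta_*=(u,v)$, so that $u\perp\hat h$. Then $r_m=l_m+q_m$, with
$$l_m=s^{-1}z_{2m}\langle a_m,u\rangle+sz_{1m}\langle b_m,v\rangle,\qquad q_m=\langle a_m,u\rangle\langle b_m,v\rangle.$$
The vector $u$ lies within $C\eta_1\|u\|$ of $h^\perp$. Lemma 7 and Cauchy–Schwarz give
$$\frac1n\sum|l_m|\ge(c-C\eta_1)\|\theta-\theta_*\|,\qquad\frac1n\sum|q_m|\le C\|\theta-\theta_*\|^2.$$
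Also $\langle\nabla r_m,\theta-\theta_*\rangle=r_m+q_m$. So if $\eta_1$ is a small constant and $\|\theta-\theta_*\|\le C\eta_1$, then
$$f(\theta)\ge c\|\theta-\theta_*\|,\qquad\langle d,\theta-\theta_*\rangle\ge\tfrac34f(\theta),\qquad\|d\|\le C.$$
Consequently,
$$\|\theta^+-\theta_*\|^2\le\|\theta-\theta_*\|^2-\frac{f(\theta)^2}{2\|d\|^2}\le(1-c)\|\theta-\theta_*\|^2.$$

Fix this $\eta_1$ and the schedule of Lemma 6. Choose $\eta$ so that moving the starting point by $C\eta$ moves the output by at most $\eta_1$. Then choose $t,t'$ by Lemma 4. W.h.p. some grid point leads into the region just described. After $O(\log(n/\delta))$ steps, its product lies within $\delta/n^2$ of $hx^T$. This proves (a).

W.h.p. all $\|a_m\|\|b_m\|\le Cn$, so that candidate has squared residuals summing to at most $C\delta^2/n$. The selected pair does at least as well, which proves (b).

For (c), note that batch 3 is independent of the signals and the list. Each error $X=uv^T-hx^T$ has rank at most two, so (R1) gives $\mathbb E_\mu(a^TXb)^4\le C\|X\|_F^4$. By (2) and Chebyshev's inequality,
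$$\sum_{\text{batch 3}}(a_m^TXb_m)^2\ge cn\|X\|_F^2$$
with probability $1-O(1/n)$. A union bound over the list proves (c). ■

### C. Special cases

If $a,b$ are jointly Gaussian with identity covariances and a cross-covariance of norm at most $\rho<1$, then (2) holds with $c=1-\rho^2$. This covers the correlated model tested in [1], without knowledge of the cross-covariance. If $a=b$, then $hx^T$ and $xh^T$ produce identical data, so a list is unavoidable.

Theorem 1 also covers couplings that no covariance describes. For Gaussian $a$, one may take $b=\operatorname{sign}(a)$. One may also let a coin decide whether $b$ equals $a$ or an independent copy, in which case $\langle a,b\rangle/L$ does not concentrate.

**Remark 2** Condition (R3) cannot simply be dropped. Let one coin place both $a$ and $b$ on the first halves of their coordinates, or both on the second halves, with i.i.d. $\mathcal N(0,2)$ entries there. Then (R1) and (R2) hold. However, the two halves of $(h,x)$ can be rescaled separately, so a continuum of products fits the data.

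## VI. Signals Adapted to the Dependence

In Theorem 1 the signal is drawn independently of $\mu$. We now show what can happen when it is not.

Let $P=L$ and $\rho=2/\sinh2\approx0.55$. Under $\mu_0$, let $a,b$ be jointly Gaussian with identity covariances and cross-covariance $\rho I$. For a unit vector $h$, obtain $\mu_h$ from $\mu_0$ by replacing $(\langle a,h\rangle,\langle b,h\rangle)$ with an independent pair
$$\pm\sqrt\rho\,(e^s,e^{-s}),$$
where the sign is uniform and $s$ is uniform on $[-1,1]$.

The new pair has unit variances, covariance $\rho$ and vanishing moments of odd total degree. It therefore matches the Gaussian pair through degree three. In a basis containing $h$, each marginal of $\mu_h$ has independent standardized entries, so it is regular with an absolute constant $K$.

Let $\mathbb P$ draw $h$ uniformly from the sphere and then $M$ samples from $\mu_h$. Let $\mathbb Q=\mu_0^{\otimes M}$.

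**Theorem 2** *Let $M\ge2L$. The system $\langle a_m,u\rangle\langle b_m,v\rangle=\rho$, $m\le M$, is solved by $u=v=h$ under $\mathbb P$, and almost surely has no solution under $\mathbb Q$. Yet if $MD=o(L^2)$, then uniformly over polynomials $p$ of degree at most $D$ in the data,*
$$|\mathbb E_{\mathbb P}\,p-\mathbb E_{\mathbb Q}\,p|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}p}.$$

*Proof:* The first claim holds by construction. With $\|u\|=1$, a solution has $2L-1$ parameters, and each equation confines its own sample to a hypersurface. So the solvable data form a semialgebraic set of positive codimension, which is $\mathbb Q$-null.

Whiten each coordinate pair. Let $c_j$ be the sum of the squared means, under the planted pair, of the orthonormal bivariate Hermite polynomials of degree $j$. Then $c_0=1$ and $c_1=c_2=c_3=0$. The pair is bounded, so Cramér's bound on Hermite functions gives $c_j\le C(j+1)$. Put $\Phi(r)=\sum_jc_jr^j$.

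Under $\mathbb Q$, the same degree-$j$ Hermite polynomial evaluated in directions $h$ and $h'$ has correlation $\langle h,h'\rangle^j$. Distinct ones are orthogonal. By Parseval's identity, the largest value of $(\mathbb E_{\mathbb P}p-\mathbb E_{\mathbb Q}p)^2/\operatorname{Var}_{\mathbb Q}p$ is
$$\sum_{j=4}^D\mathbb E\langle h,h'\rangle^j\;[r^j]\Phi(r)^M,$$
where $h,h'$ are independent uniform unit vectors and $[r^j]$ extracts a coefficient.

For large $L$ we have $j\le D\le M$. Evaluating at $r=\frac12(j/M)^{1/4}$ bounds the coefficient by $r^{-j}e^{CMr^4}\le(CM/j)^{j/4}$. Also $0\le\mathbb E\langle h,h'\rangle^j\le(j/L)^{j/2}$. The sum is at most $\sum_{j\ge4}(CMD/L^2)^{j/4}=o(1)$. ■

**Remark 3** An exact solver valid for all regular laws and all signals would distinguish $\mathbb P$ from $\mathbb Q$. With $M=L^{2-\alpha}$ equations, $0<\alpha<1$, polynomials of degree $o(L^\alpha)$ fail to do so in the sense above. This is the standard low-degree evidence of hardness [20]. It is not a lower bound against all polynomial-time algorithms.

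## VII. Conclusions

For Gaussian signals, regular marginals and proportional dimensions, $(1+\varepsilon)(L+P)$ bilinear equations can be solved in polynomial time, whatever the dependence between the two measurement vectors. For signals adapted to that dependence, low-degree methods can need nearly $LP$ equations.

The guarantee is asymptotic, its constants are not explicit, and it concerns Algorithm 1 rather than the gradient iterations of [1]. We do not settle the endpoint $M=L+P$, noisy data or the complex case.
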